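# A monotone law for the value of data in arbitrary Bayesian models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reciprocal minimax risk for a location parameter is known to be fractionally superadditive over independent data sources. We find the form of this law that holds, under squared error loss, for every proper prior and all conditionally independent sources on standard Borel spaces. The superadditive quantity is the inverse of the Bayes risk operator minus the identity, and explicit prices support it. For an i.i.d. sample, this value per observation is nondecreasing in the sample size. With no regularity conditions, its limit is the inverse of the Laplacian defined by the prior and the Hellinger distance. This gives a monotone limit theorem for every canonical correlation between parameter and sample, and a diffusion limit for the associated Gibbs sampler. When one observation has maximal correlation less than one with the parameter, we characterize exact additivity of value in terms of exponential families. The same argument identifies all integrable exchangeable sequences whose predictive means obey the linear credibility formula.**

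## I. Introduction

A vendor who holds several data sets must decide what each is worth, knowing that they may be worth more together than apart. Madiman, Barron, Kagan and Yu [1] studied this question when all the data bear on one location parameter. They valued a bundle by the reciprocal of its minimax risk, and proved that this value is fractionally superadditive. Hence the sources can be priced so that no bundle sells below its value, while the whole collection sells at exactly its value. It also follows that, if $R_n$ is the minimax risk from $n$ i.i.d. observations, then $1/(nR_n)$ is nondecreasing [1], [2]. Its limit is the Fisher information [3].

These statements fail outside location families. For a Bernoulli mean, $1/R_n=4(1+\sqrt n)^2$, which is strictly subadditive. Bayes risks do not behave better: for a Gaussian mean with the Cantor prior, $n$ times the Bayes risk does not even converge [4].

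We show that a general law nevertheless exists. One must treat the Bayes risk as a quadratic form on all functions of the parameter, and invert this form as one inverts a covariance matrix. The resulting value of data is always fractionally superadditive. The value per observation therefore converges monotonically, and we identify both the limit and the cases in which the sequence is constant. The model may be nonparametric or undominated, and the prior may be singular.

Section II states the results, and Section III collects two tools. Section IV constructs the prices. Sections V and VI identify the limit and derive its consequences, and Section VII treats equality. Section VIII discusses earlier work.

## II. Main Results

The model has three components.

1) The parameter $\theta$ has a prior probability distribution $\pi$ on a standard Borel space $\Theta$.
2) Source $i\in[N]=\{1,\dots,N\}$ produces data $X_i$ in a standard Borel space. Given $\theta$, the sources are independent.
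3) For $\mathbf s\subset[N]$, the $\mathbf s$-bundle is $X_{\mathbf s}=(X_i:i\in\mathbf s)$.

We write $E$ for the joint expectation, and $E_\theta$, $\mathrm{var}_\theta$ for the mean and variance given $\theta$. Unmarked norms and inner products are those of $L^2(\pi)$, and $L_0^2$ is its subspace of mean-zero functions. The Bayes risk for estimating $f\in L^2(\pi)$ is

$$r_{\mathbf s}(f)=E\big(f(\theta)-E[f(\theta)|X_{\mathbf s}]\big)^2=\langle f,(1-K_{\mathbf s})f\rangle,$$

where $K_{\mathbf s}f=E\big[E[f(\theta)|X_{\mathbf s}]\,\big|\,\theta\big]$. The operator $K_{\mathbf s}$ is self-adjoint, with spectrum in $[0,1]$. It is the transition operator of the Gibbs sampler that draws $X_{\mathbf s}$ given $\theta$, and then a new $\theta$ given $X_{\mathbf s}$.

Define the *value* of the bundle to be the $[0,\infty]$-valued, lower semicontinuous quadratic form

$$V_{\mathbf s}(u)=\sup_f\{2\langle u,f\rangle-r_{\mathbf s}(f)\}-\|u\|^2=\Big\langle u,\frac{K_{\mathbf s}}{1-K_{\mathbf s}}u\Big\rangle. \tag{1}$$

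This is the precision with the data minus the precision without them. If $u\in L^2_0$ is a unit eigenfunction of $K_{\mathbf s}$, then $V_{\mathbf s}(u)=1/r_{\mathbf s}(u)-1$. For a location parameter with uniform prior on the circle, $u=\sqrt2\cos\theta$ is such an eigenfunction for every bundle.

*Theorem 1:* [Prices] On the linear space $\{u:V_{[N]}(u)<\infty\}$ there are nonnegative quadratic forms $P_1,\dots,P_N$ such that

$$\sum_{i\in[N]}P_i=V_{[N]},\qquad \sum_{i\in\mathbf s}P_i\ge V_{\mathbf s}\quad\text{for all }\mathbf s\subset[N].$$

A *fractional partition* is a family of weights $\beta(\mathbf s)\ge0$ with $\sum_{\mathbf s\ni i}\beta(\mathbf s)=1$ for each $i$.

*Theorem 2:* For every fractional partition $\beta$ and every $u\in L^2(\pi)$,

$$V_{[N]}(u)\ge\sum_{\mathbf s}\beta(\mathbf s)V_{\mathbf s}(u).$$

For a customer interested in a single estimand, Theorem 1 yields an entry fee together with a price for each source.

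*Corollary 1:* Suppose $r_{[N]}(f)>0$, and let $\alpha$ be the fraction of this risk due to the squared bias of the Bayes estimator. There are $p_0,\dots,p_N\ge0$, with $p_0=\alpha/r_{[N]}(f)$, such that

$$p_0+\sum_{i\in\mathbf s}p_i\ge\frac1{r_{\mathbf s}(f)}\quad\text{for all }\mathbf s,\text{ with equality for }\mathbf s=[N]. \tag{2}$$

Now let $R(\mathbf s)$ be the minimax risk for a real estimand $f$. Suppose that $R([N])\in(0,\infty)$ is a limit of Bayes risks, for priors under which $f$ is square integrable. Suppose also that it is attained by an estimator whose absolute bias never exceeds $B$. Then (2) can be satisfied with $R(\mathbf s)$ in place of $r_{\mathbf s}(f)$, and with $p_0\le B^2/R([N])^2$.

In the location model these hypotheses hold with $B=0$, by the properties of the Pitman estimator [5]. The fee vanishes, and we recover the price allocation theorem of [1].

Next let $X_1,X_2,\dots$ be i.i.d. given $\theta$, with values in $\mathcal X$, and write $V_n,K_n,r_n$ for the bundle $[n]$. Theorem 2, applied to the subsets of size $n-1$, shows that $V_n(u)/n$ is nondecreasing.

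To describe the limit, identify $\theta$ with the law of one observation, so that $\Theta$ is a Borel set of probability measures on $\mathcal X$. Normalize the Hellinger distance by

$$d(\theta,\theta')^2=4\int\big(\sqrt{d\theta}-\sqrt{d\theta'}\big)^2.$$

Let $\mathrm{Lip}$ be the bounded Borel $d$-Lipschitz functions on $\Theta$. For $f\in\mathrm{Lip}$, put

$$|\nabla f|_\delta(\theta)=\sup_{0<d(\theta,\theta')<\delta}\frac{|f(\theta')-f(\theta)|}{d(\theta,\theta')},\qquad |\nabla f|=\lim_{\delta\downarrow0}|\nabla f|_\delta,$$

with $\sup\emptyset=0$. These functions are universally measurable, because $d$ is jointly Borel. The Cheeger energy [6], [7] is

$$\mathcal E(f)=\inf\Big\{\liminf_k\int|\nabla f_k|^2d\pi:\ f_k\in\mathrm{Lip},\ \|f_k-f\|\to0\Big\}.$$

It is convex and lower semicontinuous. Its conjugate is

$$\mathcal E^*(u)=\sup_f\{2\langle u,f\rangle-\mathcal E(f)\}=\sup_{f\in\mathrm{Lip}}\Big\{2\langle u,f\rangle-\int|\nabla f|^2d\pi\Big\}.$$

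For smooth $f$ in a regular parametric model, $|\nabla f|^2$ is the Cramér–Rao bound for $f$ from one observation. Finally, let $W(\pi,\pi')^2$ be the infimum of $Ed(\theta,\theta')^2$ over couplings of $\pi$ and $\pi'$.

Our main result is the following.

*Theorem 3:* [Monotone Limit] For every prior $\pi$ and every $u\in L^2(\pi)$,

$$\frac{V_n(u)}n\ \uparrow\ \mathcal E^*(u)\qquad(n\to\infty).$$

If $u$ is bounded and has mean zero, this limit also equals

$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{-2}\,W\big(\pi,(1+\varepsilon u)\pi\big)^2.$$

The proof shows that $\mathcal E$ is the quadratic form of a self-adjoint operator $L\ge0$, the Laplacian of the model, and that $\mathcal E^*$ is the form of $L^{-1}$. Define the canonical correlations between $\theta$ and the sample, and the min–max values of $L$, by

$$\rho_k(n)^2=\sup_H\min_{u\in H,\|u\|=1}\langle u,K_nu\rangle,\qquad \lambda_k=\inf_H\sup_{f\in H,\|f\|=1}\mathcal E(f).$$

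Here $k\le\dim L_0^2$, and $H$ ranges over the $k$-dimensional subspaces of $L_0^2$. Thus $\rho_1(n)$ is the maximal correlation, and $1-\rho_1(n)^2$ is the spectral gap of the Gibbs sampler.

*Corollary 2:* For every prior, the following hold.

(a) For each $k$, with the convention $1/0=\infty$,
$$\frac1n\cdot\frac{\rho_k(n)^2}{1-\rho_k(n)^2}\ \uparrow\ \frac1{\lambda_k}.$$

(b) Let $0<C<\infty$. The Poincaré inequality $\mathrm{var}_\pi f\le C\mathcal E(f)$ holds for all $f$ if and only if $r_n(f)\ge\mathrm{var}_\pi f/(1+Cn)$ for all $f$ and $n$.

(c) For each $\tau>0$, $K_n^{\lfloor n\tau\rfloor}\to e^{-\tau L}$ strongly on $L^2(\pi)$.

(d) If $f_n\to f$ in $L^2(\pi)$, then $\liminf nr_n(f_n)\ge\mathcal E(f)$. If $\mathcal E(f)<\infty$, some sequence $f_n\to f$ has $nr_n(f_n)\to\mathcal E(f)$. Along any such sequence the Bayes estimator is asymptotically linear:
$$E[f_n(\theta)|X_{[n]}]-f_n(\theta)=\frac1n\sum_{i=1}^n\varphi(\theta,X_i)+o_{L^2}(n^{-1/2}),$$
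where $E_\theta\varphi=0$ and $E\varphi^2=\mathcal E(f)$.

We turn to the case in which bundling adds no value. For a real statistic $T$ and a law $Q$ on $\mathcal X$, let

$$\psi_Q(\eta)=\log\int e^{\eta T}dQ,\qquad dQ_\eta=e^{\eta T-\psi_Q(\eta)}dQ,$$

and let $J_Q$ be the interior of $\{\psi_Q<\infty\}$. Here we may take $\Theta$ to consist of all laws on $\mathcal X$.

*Theorem 4:* [Equality]

(a) Suppose $\rho_1(1)<1$ and $u\in L_0^2$. Then $V_n(u)=nV_1(u)$ for all $n$ if and only if some $T$ with $ET(X_1)^2<\infty$ satisfies
$$E[u(\theta)+n\mu(\theta)\mid X_{[n]}]=\sum_{i=1}^nT(X_i)\quad\text{for all }n\ge1, \tag{3}$$
where $\mu(\theta)=E_\theta T(X_1)$.

(b) Let $\pi$ be any prior, let $u\in L^1(\pi)$, and suppose $E|T(X_1)|<\infty$. Then (3) holds if and only if $\pi$ is a mixture of priors of two kinds:

- a point mass at a law $Q$ under which $T$ is constant, with $u(Q)=0$;
- the distribution of $Q_\eta$, where $T$ is not constant under $Q$, and $\eta$ has a density $q$ that is absolutely continuous on $\mathbb R$, vanishes off $J_Q$, and satisfies $q'(\eta)=-u(Q_\eta)q(\eta)$ a.e. on $J_Q$.

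In particular, (3) forces almost every $\theta$ to have exponential moments, although only a first moment is assumed. A special case gives a converse to the theorem that conjugate priors have linear posterior means [8], [9].

*Corollary 3:* Let $X_1,X_2,\dots$ be real, exchangeable and integrable, and let $\kappa>0$, $m\in\mathbb R$. The credibility formula

$$E[X_{n+1}|X_1,\dots,X_n]=\frac{\kappa m+X_1+\dots+X_n}{\kappa+n}$$

holds for all $n\ge1$ if and only if the de Finetti measure is a mixture of the point mass at $\delta_m$ and of conjugate priors $q(\eta)\propto e^{\kappa(m\eta-\psi_Q(\eta))}$ on natural exponential families with open natural parameter space. The base law $Q$ may vary in the mixture, while $\kappa$ and $m$ are fixed.

We note the limits of these results. They concern squared error, and apart from Corollary 1 they concern averages over a prior. Theorem 3 gives no rate of convergence. In Corollary 2(d), one cannot always take $f_n=f$, as the Cantor example shows.

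## III. Preliminaries on scores and flows

Call a square-integrable function $\sigma(\theta,X_{\mathbf s})$ an *$\mathbf s$-score for $u$* if

$$E[\sigma|\theta]=0,\qquad E[\sigma|X_{\mathbf s}]=E[u(\theta)|X_{\mathbf s}].$$

This says that multiplying the likelihood by $1+\varepsilon\sigma$ has the same effect on the law of the data as multiplying the prior by $1+\varepsilon u$. Let $\mathcal S_{\mathbf s}$ be the $L^2$ closure of $\{t-E_\theta t\}$, where $t$ ranges over square-integrable functions of $X_{\mathbf s}$.

*Lemma 1:* With $\min\emptyset=\infty$,

$$V_{\mathbf s}(u)=\sup_t\{2E[ut]-E\,\mathrm{var}_\theta t\}=\min\{E\sigma^2:\sigma\text{ is an }\mathbf s\text{-score for }u\}. \tag{4}$$

The supremum may be restricted to bounded $t$. If the value is finite, the minimizer is unique, is the only $\mathbf s$-score for $u$ in $\mathcal S_{\mathbf s}$, and depends linearly on $u$.

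*Proof:* The bias–variance decomposition gives
$$r_{\mathbf s}(f)=\min_t\{\|f-E_\theta t\|^2+E\,\mathrm{var}_\theta t\}.$$
Insert this in (1) and maximize first over $f$. The maximizer is $f=u+E_\theta t$, which gives the first equality. Bounded $t$ suffice by density.

Any score satisfies $E[ut]=E[\sigma(t-E_\theta t)]$ for all $t$, so $V_{\mathbf s}(u)\le E\sigma^2$. Conversely, suppose $V_{\mathbf s}(u)<\infty$. Rescaling $t$ in the supremum shows that $t-E_\theta t\mapsto E[ut]$ is a well-defined linear functional of norm $V_{\mathbf s}(u)^{1/2}$. Its Riesz representative in $\mathcal S_{\mathbf s}$ is a score of that norm, and is linear in $u$. Any other score differs from it by a function orthogonal to $\mathcal S_{\mathbf s}$. ∎

We also need the superposition principle of Ambrosio and Trevisan.

*Lemma 2:* [10, Theorem 7.1] Let $(\nu_\tau)_{0\le\tau\le a}$ be a weakly continuous family of probability measures on $\mathbb R^\infty$. Let $c^j(\tau,z)$ be Borel functions with $\int_0^a\!\int|c^j|\,d\nu_\tau\,d\tau<\infty$ for each $j$. Suppose that

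$$\frac d{d\tau}\int\Phi\,d\nu_\tau=\int\sum_jc^j\,\partial_j\Phi\,d\nu_\tau$$

for every bounded $C^1$ function $\Phi$ of finitely many coordinates with bounded gradient. Then there is a random path $(z_\tau)$ with $z_\tau\sim\nu_\tau$ for every $\tau$, whose coordinates are absolutely continuous and satisfy $\dot z^j_\tau=c^j(\tau,z_\tau)$ for a.e. $\tau$.

## IV. Comparing bundles

Suppose $V_{[N]}(u)<\infty$, and let $\sigma$ be the minimal $[N]$-score for $u$. By conditional independence, the projections $\Pi_{\mathbf s}=E[\,\cdot\,|\theta,X_{\mathbf s}]$ satisfy $\Pi_{\mathbf s}\Pi_{\mathbf a}=\Pi_{\mathbf s\cap\mathbf a}$. The Hoeffding components

$$\sigma_{\mathbf a}=\sum_{\mathbf s\subset\mathbf a}(-1)^{|\mathbf a\setminus\mathbf s|}\,\Pi_{\mathbf s}\sigma$$

are therefore orthogonal, with $\sigma_\emptyset=0$ and $\Pi_{\mathbf s}\sigma=\sum_{\mathbf a\subset\mathbf s}\sigma_{\mathbf a}$. Set

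$$P_i(u)=\sum_{\mathbf a\ni i}\frac{E\sigma_{\mathbf a}^2}{|\mathbf a|}. \tag{5}$$

These are quadratic forms in $u$, and their sum is $E\sigma^2=V_{[N]}(u)$. By the tower property, $\Pi_{\mathbf s}\sigma$ is an $\mathbf s$-score for $u$. Lemma 1 gives

$$V_{\mathbf s}(u)\le\sum_{\mathbf a\subset\mathbf s}E\sigma_{\mathbf a}^2\le\sum_{i\in\mathbf s}P_i(u).$$

This proves Theorem 1. Multiplying by $\beta(\mathbf s)$ and summing proves Theorem 2, which is trivial when $V_{[N]}(u)=\infty$.

For Corollary 1, let $t=E[f(\theta)|X_{[N]}]$, $r=r_{[N]}(f)$ and $u=f-E_\theta t$. Then $\langle u,f\rangle=r$ and $\|u\|^2=\alpha r$. The function $t-E_\theta t$ is a score for $u$ lying in $\mathcal S_{[N]}$, so $V_{[N]}(u)=(1-\alpha)r$. Testing (1) on multiples of $f$ gives

$$\frac{r^2}{r_{\mathbf s}(f)}\le\|u\|^2+V_{\mathbf s}(u)\le\alpha r+\sum_{i\in\mathbf s}P_i(u).$$

Thus (2) holds with $p_i=P_i(u)/r^2$.

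For the minimax statement, let $t^*$ be the given estimator. Let $t_k$ be the Bayes estimators for priors $\pi_k$ whose risks $r^{(k)}$ tend to $R([N])$. Under $\pi_k$, orthogonality gives
$$E(t^*-t_k)^2\le R([N])-r^{(k)}\to0.$$
Hence the bias of $t_k$ has $L^2(\pi_k)$ norm at most $B+o(1)$. The prices for $\pi_k$ are bounded, and Bayes risks never exceed minimax risks. Any subsequential limit of these prices has the required properties. ∎

## V. The limiting value of an observation

We now prove Theorem 3. Write $A(u)=\lim_nV_n(u)/n$, which exists by Theorem 2.

Call an integrable function $b(\theta,X_1)$ with $E_\theta b=0$ a *velocity for $u$* if

$$E[u(\theta)\,t(X_{[n]})]=E\Big[t(X_{[n]})\sum_{i=1}^nb(\theta,X_i)\Big]\quad\text{for all }n\text{ and all bounded }t. \tag{6}$$

*Lemma 3:* If $A(u)<\infty$, then $u$ has a velocity with $Eb^2\le A(u)$.

*Proof:* Let $\sigma^{(m)}$ be the minimal $[m]$-score. By uniqueness it is symmetric in the observations. Its Hoeffding components therefore satisfy

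$$\binom m{|\mathbf a|}E\big(\sigma^{(m)}_{\mathbf a}\big)^2\le V_m(u)\le mA(u).$$

For fixed $\mathbf a$ with $|\mathbf a|\ge2$, the component tends to zero as $m\to\infty$. The first-order components have the form $b_m(\theta,X_i)$, with $E_\theta b_m=0$ and $Eb_m^2\le A(u)$. For $m\ge n$,
$$E[u\,t(X_{[n]})]=\sum_{\mathbf a\subset[n]}E\big[t\,\sigma^{(m)}_{\mathbf a}\big].$$
So any weak limit point of $(b_m)$ satisfies (6). ∎

Fix a countable algebra $\{B_1,B_2,\dots\}$ generating the Borel sets of $\mathcal X$. The map $\theta\mapsto(\theta(B_j))_j$ identifies $\Theta$ with a Borel subset of $\mathbb R^\infty$. Given a velocity $b$, put $c^j(\theta)=\int_{B_j}b(\theta,x)\,\theta(dx)$, and set $c^j=0$ where this is undefined. Then

$$\int u\,\Phi\,d\pi=\int\sum_jc^j\,\partial_j\Phi\,d\pi \tag{7}$$

for every $C^1$ function $\Phi$ of finitely many coordinates. For monomials, this is (6) with $t$ a product of indicators. The general case follows because polynomials are dense in $C^1([0,1]^k)$.

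*Step 1: $A(u)\le\mathcal E^*(u)$ for all $u$.* Let $t$ be bounded on $\mathcal X^n$, and let $g(\theta)=E_\theta t$. Fix $\theta,\theta'$, and let $p,p'$ be densities of their $n$-fold products with respect to a common measure. Then $\|\sqrt{p'}-\sqrt p\|_2\le\sqrt n\,d/2$, where $d=d(\theta,\theta')$. Also

$$g(\theta')-g(\theta)=\int(t-g(\theta))\Big[2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2\Big].$$

By Cauchy–Schwarz,
$$|g(\theta')-g(\theta)|\le d\sqrt{n\,\mathrm{var}_\theta t}+\tfrac12n\|t\|_\infty d^2.$$
Since $d$ is bounded, $g\in\mathrm{Lip}$, and $|\nabla g|^2\le n\,\mathrm{var}_\theta t$. Now (4) gives $V_n(u)\le n\mathcal E^*(u)$.

In the next two steps, $u$ is bounded with mean zero, and $W_\varepsilon=W(\pi,(1+\varepsilon u)\pi)$.

*Step 2: $\mathcal E^*(u)\le\liminf W_\varepsilon^2/\varepsilon^2$.* Let $f\in\mathrm{Lip}$. Under any coupling, $\varepsilon\langle u,f\rangle=E[f(\theta')-f(\theta)]$. Split the expectation according to whether $d(\theta,\theta')<\delta$. The Cauchy–Schwarz and Markov inequalities give

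$$\varepsilon\langle u,f\rangle\le\big\||\nabla f|_\delta\big\|\,W_\varepsilon+2\|f\|_\infty W_\varepsilon^2/\delta^2.$$

Suppose $\ell=\liminf W_\varepsilon/\varepsilon$ is finite. Divide by $\varepsilon$, let $\varepsilon\to0$ along a suitable sequence, and then let $\delta\to0$. This yields $\langle u,f\rangle\le\ell\,\||\nabla f|\|$, and hence $\mathcal E^*(u)\le\ell^2$.

*Step 3: $\limsup W_\varepsilon^2/\varepsilon^2\le A(u)$.* Suppose $A(u)<\infty$ and $\varepsilon\|u\|_\infty<1$, and take $b$ from Lemma 3. By (7), Lemma 2 applies on $[0,\varepsilon]$ to the measures $\nu_\tau=(1+\tau u)\pi$ and the field $c^j/(1+\tau u)$. It gives a random path $(\theta_\tau)$ in $[0,1]^\infty$. Almost surely this path lies in $\Theta$ at both endpoints and at almost every time.

For a finite partition $\mathcal P$ of $\mathcal X$ drawn from the algebra, and $\delta>0$, consider the Euclidean curve $\big(2\sqrt{\theta_\tau(B)+\delta}\big)_{B\in\mathcal P}$. Its squared speed is, for a.e. $\tau$,

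$$\frac1{(1+\tau u(\theta_\tau))^2}\sum_{B\in\mathcal P}\frac{\big(\int_Bb(\theta_\tau,x)\,\theta_\tau(dx)\big)^2}{\theta_\tau(B)+\delta}\ \le\ \frac{e(\theta_\tau)}{(1+\tau u(\theta_\tau))^2},$$

where $e(\theta)=E_\theta b^2$. The bound does not involve $\mathcal P$ or $\delta$. By martingale convergence, the Hellinger distance is the supremum of its restrictions to these partitions. Letting $\delta\to0$ and refining $\mathcal P$ therefore gives

$$d(\theta_0,\theta_\varepsilon)^2\le\varepsilon\int_0^\varepsilon\frac{e(\theta_\tau)}{(1+\tau u(\theta_\tau))^2}\,d\tau.$$

Taking expectations, with $\theta_\tau\sim(1+\tau u)\pi$, we obtain
$$W_\varepsilon^2\le\frac{\varepsilon^2A(u)}{1-\varepsilon\|u\|_\infty}.$$

Steps 1–3 prove both assertions of Theorem 3 for bounded $u$ of mean zero.

*Step 4: general $u$.* Fix $f\in L^2(\pi)$ and $\gamma>0$. The functionals

$$F_n(u)=2\langle u,f\rangle-V_n(u)/n-\gamma\|u\|^2$$

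decrease to $F_\infty(u)=2\langle u,f\rangle-A(u)-\gamma\|u\|^2$. Let $u_n$ maximize $F_n$. The maxima $m_n\ge0$ decrease. For $k\ge n$, strong concavity gives

$$m_k\le F_n(u_k)\le m_n-\gamma\|u_k-u_n\|^2.$$

Thus $u_n$ converges to some $u_\infty$. Upper semicontinuity gives $F_n(u_\infty)\ge\lim m_k\ge\sup F_\infty$ for each $n$, so $u_\infty$ maximizes $F_\infty$.

When $a=1/(\gamma n)<1$, the spectral theorem gives

$$u_n=\frac{n(1-K_n)}{\gamma n(1-K_n)+K_n}\,f=\frac1\gamma\Big(f-\sum_{j\ge1}a(1-a)^{j-1}K_n^jf\Big). \tag{8}$$

Take $f\in\mathrm{Lip}$. Since $K_n$ is a Markov operator preserving $\pi$, the function $u_n$ has mean zero and $|u_n|\le2\|f\|_\infty/\gamma$. The same holds for $u_\infty$, so $A(u_\infty)=\mathcal E^*(u_\infty)$. For every $u\in L^2(\pi)$, it follows that

$$2\langle u,f\rangle-A(u)-\gamma\|u\|^2\le2\langle u_\infty,f\rangle-\mathcal E^*(u_\infty)\le\int|\nabla f|^2d\pi.$$

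Letting $\gamma\to0$ and optimizing over $f$ gives $A(u)\ge\mathcal E^*(u)$. With Step 1, this proves Theorem 3. ∎

As an increasing limit of lower semicontinuous quadratic forms, $A$ is such a form. By convex duality, so is $\mathcal E=A^*$. Its domain is dense, since by Step 1 it contains the polynomials in the coordinates $\theta(B_j)$. Hence $\mathcal E$ is the form of a self-adjoint operator $L\ge0$ with $L1=0$, and $A$ is the form of $L^{-1}$.

## VI. Canonical correlations and efficiency

We prove Corollary 2.

(a) The $k$-th max–min value of a nonnegative operator is the supremum of those $x$ for which its spectral projection on $(x,\infty]$ has rank at least $k$. On $L_0^2$, the $k$-th max–min values of $V_n$ and $A$ are therefore $\rho_k(n)^2/(1-\rho_k(n)^2)$ and $1/\lambda_k$.

On the compact unit sphere of a fixed $k$-dimensional subspace $H$, the lower semicontinuous functions $V_n/n$ increase to $A$. Their minima thus increase to the minimum of $A$. Interchanging the suprema over $n$ and $H$ proves (a).

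(b) The Poincaré inequality says that $1/\lambda_1\le C$. By (a), this is equivalent to $1-\rho_1(n)^2\ge1/(1+Cn)$ for all $n$.

(c) Take $\gamma=1$ in Step 4, so that $u_\infty=L(1+L)^{-1}f$. Put $L_n=n(1-K_n)$. The operator in (8) differs from $L_n(1+L_n)^{-1}$ by at most $1/n$ in norm. Hence

$$(1+L_n)^{-1}\to(1+L)^{-1}\quad\text{strongly}, \tag{9}$$

which implies $e^{-\tau L_n}\to e^{-\tau L}$ strongly. It remains to note that $(1-x)^{\lfloor n\tau\rfloor}-e^{-n\tau x}\to0$ uniformly on $[0,1]$.

(d) Let $f_n\to f$, and let $t_n=E[f_n(\theta)|X_{[n]}]$. We need only consider subsequences on which $nr_n(f_n)$ is bounded, and along these $E_\theta t_n\to f$. Suppose $A(u)<\infty$, and take $b$ from Lemma 3. Identity (6) extends to square-integrable $t$, and gives

$$0\le nE\Big(t_n-f_n(\theta)-\frac1n\sum_{i=1}^nb(\theta,X_i)\Big)^2\le nr_n(f_n)-2\langle u,E_\theta t_n\rangle+A(u). \tag{10}$$

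Since $\mathcal E=A^*$, optimizing over $u$ proves the lower bound.

Suppose $nr_n(f_n)\to\mathcal E(f)<\infty$. Choose $u^{(k)}$ so that the right side of (10) has limit at most $4^{-k}$. By the triangle inequality, the corresponding velocities satisfy $\|b^{(k)}-b^{(l)}\|_{L^2}\le2^{-k}+2^{-l}$. Their limit $\varphi$ gives the stated expansion, and the expansion implies $E\varphi^2=\mathcal E(f)$.

To construct such a sequence, first let $f$ be in the domain of $L$, and put $f_n=(1+L_n)^{-1}(1+L)f$. By (9), $f_n\to f$, and
$$nr_n(f_n)=\langle f_n,(1+L)f-f_n\rangle\to\mathcal E(f).$$
The domain of $L$ is a core for $\mathcal E$, so a diagonal argument covers every $f$ of finite energy. ∎

*Remark:* For location families, [1] considers the gap in the superadditivity inequality when each source supplies $n$ observations, and bounds it by $o(n)$. Theorem 3 shows that the dimension of the parameter matters here.

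Let $\Theta$ be a compact interval, and let $\pi$ have density $p$. Suppose that the root density of one observation from source $i$ is an injective $C^1$ curve in $L^2$, with Fisher information $I_i>0$. For the compound observation from $\mathbf s$, we have $|\nabla f|^2=f'^2/\sum_{i\in\mathbf s}I_i$ a.e. For $u\in L_0^2$, integration by parts then gives the limiting value

$$\sum_{i\in\mathbf s}\int\frac{U^2}{p}\,I_i\,d\theta,\qquad U(\theta)=\int_{-\infty}^\theta up.$$

This is additive in $\mathbf s$, so the gap is $o(n)$ whenever these integrals are finite.

In contrast, let $(\theta_1,\theta_2)$ be standard normal, and let source $i$ observe $\theta_i$ in unit Gaussian noise $n$ times. For $u=\theta_1\theta_2$, each source alone has value $0$, while the pair has value $n^2/(2n+1)$.

## VII. When bundling adds nothing

Identity (3) says exactly that $b(\theta,x)=T(x)-\mu(\theta)$ is a velocity for $u$.

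*Proof of Theorem 4(a):* If (3) holds, then $\sum_{i\le n}(T(X_i)-\mu(\theta))$ is a score in $\mathcal S_{[n]}$. Lemma 1 gives $V_n(u)=nE\,\mathrm{var}_\theta T$.

Conversely, since $\rho_1(1)<1$, we may define $f=(1-K_1)^{-1}u\in L_0^2$ and $T(X_1)=E[f(\theta)|X_1]$. Then $T-\mu$ is a score in $\mathcal S_{[1]}$, so it is the minimal one. If $A(u)=V_1(u)$, the velocity in Lemma 3 is a $[1]$-score with $Eb^2\le V_1(u)$. By uniqueness it equals $T-\mu$. ∎

*Proof of Theorem 4(b):* For sufficiency, it is enough to verify (6) for almost every component of the mixture. For the first kind, both sides vanish. For the second, let $g(\eta)$ be the mean of a bounded $t$ under $Q_\eta^{\otimes n}$. On $J_Q$, $g'(\eta)$ is the mean of $t\sum_i(T(X_i)-\mu)$. The function $g$ is bounded, and $q$ vanishes at both ends of $J_Q$. So $\int g'q=-\int gq'=\int ugq$, which is (6).

For necessity, we construct a motion along exponential families that preserves the prior.

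*Step 1: a flow with constant marginals.* Identity (7) holds with $c^j(\theta)=\int_{B_j}(T-\mu(\theta))\,d\theta$. Adjoin a coordinate $y$, and let $\nu=\pi\otimes N(0,1)$. For test functions $\Phi(\theta,y)$ as in Lemma 2, identity (7) and Gaussian integration by parts give

$$\int\Big(y\sum_jc^j\partial_j\Phi-u\,\partial_y\Phi\Big)d\nu=\int(yu\Phi-uy\Phi)\,d\nu=0.$$

The coefficients $yc^j$ and $u$ are integrable. Lemma 2 gives a path $(\theta_\tau,y_\tau)_{0\le\tau\le1}$, with law $\nu$ at each time, such that

$$\frac d{d\tau}\theta_\tau(B_j)=y_\tau c^j(\theta_\tau),\qquad \dot y_\tau=-u(\theta_\tau). \tag{11}$$

*Step 2: the motion is exponential tilting.* The quantity $\int_0^1|y_\tau|\int|T|\,d\theta_\tau\,d\tau$ has finite mean, so it is almost surely finite. Hence

$$\theta_0+\int_0^\tau y_v\,(T-\mu(\theta_v))\,\theta_v\,dv$$

defines a finite signed measure of total mass one for every $\tau$. By (11) it agrees with $\theta_\tau$ on the algebra, and we denote it by $\theta_\tau$ as well.

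On $\{|T|\le k\}$, this is a linear integral equation whose multiplier is bounded by the integrable function $|y_v|(k+|\mu(\theta_v)|)$. Gronwall's inequality in total variation shows that its solution is unique. Solving it and letting $k\to\infty$, we find

$$\frac{d\theta_\tau}{d\theta_0}=\exp\Big(T\int_0^\tau y_v\,dv-\int_0^\tau y_v\,\mu(\theta_v)\,dv\Big). \tag{12}$$

In particular, $\psi_{\theta_0}$ is finite at $\int_0^\tau y_v\,dv$. For small $\tau$, this integral has the sign of $y_0$. Since $y_0$ is independent of $\theta_0$ and takes both signs, $0\in J_\theta$ for $\pi$-a.e. $\theta$.

*Step 3: the prior on each family.* Let $\Theta_0$ be the set of laws under which $T$ is constant. Let $\Theta_1$ be the set of other laws with $0\in J_\theta$. By (12), a path starting in $\Theta_0$ has $\theta_\tau=\theta_0$, and no other path enters $\Theta_0$. For bounded $h$ supported on $\Theta_0$,
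$$0=E[h(\theta_1)y_1-h(\theta_0)y_0]=-\int hu\,d\pi.$$
Thus $u=0$ a.e. on $\Theta_0$, which gives the components of the first kind.

For $\theta\in\Theta_1$, the mean of $T$ is continuous and strictly increasing along the tilts of $\theta$ indexed by $J_\theta$. Its range is an open interval that depends only on this family. Let $Q(\theta)$ be the member whose mean is the first rational in that interval, in a fixed enumeration. Define $\eta(\theta)$ by $\theta=Q(\theta)_{\eta(\theta)}$. Both maps are Borel.

By (12), a path starting in $\Theta_1$ keeps the same $Q$, and its natural parameter satisfies $\dot\eta_\tau=y_\tau$. For $g\in C_c^1(\mathbb R)$, therefore,

$$\frac d{d\tau}\big[g(\eta_\tau)y_\tau\big]=g'(\eta_\tau)y_\tau^2-u(\theta_\tau)g(\eta_\tau).$$

Multiply by a bounded Borel function $h(Q)$, integrate over $[0,1]$, and take expectations. The law at every time is $\nu$, so

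$$\int_{\Theta_1}h(Q)\,\big[g'(\eta)-u\,g(\eta)\big]\,d\pi=0.$$

Let $\pi_Q$ be the conditional law of $\eta$ given $Q$, regarded as a measure on $\mathbb R$. Using a countable dense set of test functions $g$, we see that for almost every $Q$ the distributional derivative of $\pi_Q$ is the finite measure $-u(Q_\eta)\pi_Q$.

A measure whose derivative is a finite measure has a density $q$ of bounded variation. Then $q'=-uq$ is an integrable function, so $q$ has an absolutely continuous version. This version vanishes off $J_Q$, since $\pi_Q$ is carried by that interval. ∎

*Proof of Corollary 3:* Apply de Finetti's theorem, and take $T(x)=x$ and $u=\kappa(\mu-m)$. The credibility formula is then (3). The only component of the first kind is the point mass at $\delta_m$.

For the second kind, the equation is $q'=\kappa(m-\psi_Q')q$, so $q\propto e^{\kappa(m\eta-\psi_Q)}$ on $J_Q$. Integrability of $X_1$ makes $q'$ integrable for almost every component. The extension of $q$ by zero is thus absolutely continuous exactly when $\psi_Q\to\infty$ at each finite endpoint of $J_Q$. This says that the natural parameter space is open. ∎

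## VIII. Discussion

The mechanism in Section IV is the variance drop used in [1], [2]. It goes back to Hoeffding [11], Artstein, Ball, Barthe and Naor [12], and Madiman and Barron [13]. The equal sharing of components in (5) is the Shapley allocation of variance studied by Owen [14]. Definition (1) and Lemma 1 are what allow this mechanism to work without equivariance or unbiasedness.

In smooth finite-dimensional models, Step 1 of Section V is a Bayesian Cramér–Rao inequality of the optimal-bias type [15], [16]. For the Gaussian channel, Klartag and Ordentlich [17] bound the maximal correlation in terms of the Poincaré constant. Li and Zadik [18] establish an equivalence between functional inequalities and limits of Bayesian estimation in the Gaussian additive model. Corollary 2 applies to every i.i.d. model and every canonical correlation. It shows that the Poincaré-type bound is the exact limit, and that this limit is approached monotonically.

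Diaconis, Khare and Saloff-Coste [19] diagonalized $K_n$ for classical conjugate families. In the binomial model with a $\mathrm{Beta}(a,b)$ prior and $\kappa=a+b$, their eigenvalues make the left side of Corollary 2(a) equal to $1/\kappa$ for $k=1$, and to
$$\frac{n-1}{(\kappa+1)(2n+\kappa)}$$
for $k=2$. The first sequence illustrates Theorem 4. The second increases to $1/(2\kappa+2)$, the reciprocal of the second nonzero Wright–Fisher eigenvalue.

Some of the analysis in Section V has counterparts in metric geometry. The linearization of transport distance by a negative Sobolev norm appears in Otto and Villani [20]. Approximation of Cheeger energies by cylinder functions, and their quadratic nature in Hellinger-type spaces, are treated in [21], [22]. Theorem 3 identifies the dual of this energy with the limit of exact finite-sample statistical quantities.

Jewell [8] showed that conjugate priors give the credibility formula. Diaconis and Ylvisaker [9] proved converses in which the exponential family is given in advance, and Goel [23] considered what linearity implies about the likelihood itself. Ferguson's Dirichlet process [24] obeys the formula without being confined to one such family. Corollary 3 shows that mixing over base laws accounts for every example. The link between integration by parts and exponential tilting also appears in Handa's work on reversible Fleming–Viot processes [25]. The auxiliary variable $y$ in Section VII is borrowed from Hamiltonian Monte Carlo [26].
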